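# THE NUMBER OF SEPARATION CALLS NEEDED TO APPROXIMATE RADII

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brieden, Gritzmann, Kannan, Klee, Lovász and Simonovits found the accuracy with which the diameter, circumradius and norm-maximum of a convex body in $l_p^n$, $p\ge2$, can be approximated in deterministic oracle-polynomial time. We ask how far the number of calls can be reduced when the oracle is a separation oracle. Only calls are counted, $n$ is large, and the given outer and inner bounds on the body have ratio $\rho\ge n^3$.

For $2<p<\infty$ and accuracy $1/n\le s\le n^{-1/p}$, the randomized complexity is $\Theta(n^2s^{p/(p-1)}+n\log\rho)$. For $p=\infty$ and $1/n\le s<1$, both the deterministic and the randomized complexity are $\Theta(n^2\log\frac{1+s}{1-s}+n\log\rho)$.

These bounds come with a direct sum theorem. For $s\ge1/n$ and $m\le\max\{n,e^{ns^2/400}\}$, approximating the largest of the breadths of a body in $m$ given directions takes $\Theta(mn\log\frac{1+s}{1-s}+n\log\rho)$ calls in the worst case.

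For $0$-symmetric bodies in $l_\infty$, with $\rho$ polynomial and $54\sqrt{(\ln n)/n}\le s\le 1/2$, the complexity is $n^2s^2$ up to a factor $O(\log n)$. The same holds for the $l_1$ width of a body given by an optimization oracle.

## §0. Introduction

A *body* is a compact convex subset of $\mathbb R^n$ with interior points. Its diameter, its circumradius and the maximum of the norm over it will be called its *outer radii*. An estimate has *accuracy* $s$ if it lies between $s$ times the true value and the true value.

For $2\le p<\infty$, Brieden *et al.* [BGK+01] showed that the best accuracy for the outer radii in $l_p^n$, in deterministic oracle-polynomial time, is of order $((\log n)/n)^{1/p}$. For $p=\infty$ every accuracy below 1 is attainable. Their method replaces the norm by a maximum of linear functionals and then optimizes each functional over the body. In their last section they consider the degree of the polynomial, for Euclidean space and an optimization oracle.

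Separation and optimization oracles are polynomially equivalent [GLS93], but the equivalence need not preserve degrees. One optimization costs about $n$ separation calls. Since all the optimizations in [BGK+01] concern the same body, one may hope to share this cost among them, and to find even the $l_\infty$ diameter with a nearly linear number of calls. We show that this is impossible, and we determine how much can be saved.

Put
$$\lambda(s)=\ln\frac{1+s}{1-s}.$$
This is of order $s$ for small $s$, and of order $\log(1/\varepsilon)$ for $s=1-\varepsilon$ near 1. Table 1 gives the results when the ratio $\rho$ of the given outer and inner bounds is $n^C$, with $C\ge3$ fixed. Here $1/p+1/p'=1$, and $s\ge1/n$ throughout. All the lower bounds apply to randomized algorithms. The upper bounds count calls and ignore other computation.

*Table 1. Number of calls. The oracle is a separation oracle, except that for the width it is an optimization oracle.*

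| Problem | Range | Calls | Algorithm |
|---|---|---|---|
| outer radii, worst seminorm given by $m$ functionals | $m\le\max\{n,e^{ns^2/400}\}$ | $\Theta(mn\lambda(s)+n\log n)$ | deterministic |
| outer radii in $l_\infty$ | $s<1$ | $\Theta(n^2\lambda(s)+n\log n)$ | deterministic |
| outer radii in $l_p$, $2<p<\infty$ | $s\le n^{-1/p}$ | $\Theta(n^2s^{p'}+n\log n)$ | randomized |
| outer radii of $0$-symmetric bodies in $l_\infty$; width in $l_1$ | $54\sqrt{\frac{\ln n}{n}}\le s\le\frac{143}{144}$ | $\Omega(n^2s^2/\log n)$, $O(n^2s^2)$ | deterministic |
| the same | $\frac{143}{144}<s<1$ | $\Theta(n^2\lambda(s))$ | deterministic |

For such $\rho$ and $2<p<\infty$, we also show that the infimum of the degrees at which randomized algorithms reach the order of accuracy found in [BGK+01] is
$$2-\frac1{p-1}.$$

The earlier lower bounds for radii, in [BGK+01] and in the work of Khot and Naor [KN08] on $l_1$, hide a long spike outside a ball. Such arguments apply equally to optimization oracles. They therefore cannot give more than $2n$ calls for the diameter when $s\le n^{-1/p}$, since the coordinate directions then suffice.

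For a single convex optimization problem, the bound $\Theta(n\log(1/\varepsilon))$ goes back to Nemirovskii and Yudin [NY83], and its sharp randomized form is due to Braun, Guzmán and Pokutta [BGP17]. The nearest relative of our direct sum theorem that we know is the transfer theorem of Basu, Jiang, Kerger and Molinaro [BJKM23], which places hard convex problems in the fibres of a mixed-integer program. Quadratic or nearly quadratic bounds are known for weaker oracles: for volume [RV08] and linear optimization [Vem26] with membership queries, and for feasibility with queries returning single bits [BKM25]. Our oracle returns a whole violated inequality.

Our hard instances are polytopes that have a small radius only because of $m$ special constraints, one of which may be missing. Each of these lies behind many random constraints, and the oracle mentions it only when the query satisfies all of them. The constructions must fit $m$ such obstacles into $n$ dimensions so that they do not interfere with one another.

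The sections are as follows.

1. Background.
2. A direct sum theorem.
3. Outer radii in $l_p$ spaces.
4. Symmetric bodies and the width.
5. Separation versus optimization.

## §1. Background

### §1.A. Radii

The *breadth* of $K$ in direction $c$ is $b_K(c)=\max_{x,y\in K}c^T(x-y)$. For a norm or seminorm, the outer radii are
$$d(K)=\max_{x,y\in K}\|x-y\|,\qquad R(K)=\min_a\max_{x\in K}\|x-a\|,\qquad N(K)=\max_{x\in K}\|x\|.$$
They satisfy
$$d(K)/2\le R(K)\le N(K),\tag{1}$$
with equality when $K=-K$. A subscript $p$ indicates the $l_p$ norm.

The *width* is $w_p(K)=\min\{b_K(c):\|c\|_{p'}=1\}$, and the inradius is denoted by $r_p$. By polarity,
$$w_{p'}(K)=\frac1{N_p((K-K)^\circ)},\qquad\text{and}\qquad w_{p'}(K^\circ)=2r_{p'}(K^\circ)=\frac2{N_p(K)}\ \text{ if }K=-K.\tag{2}$$

### §1.B. Oracles and accuracy

An algorithm is given numbers $\underline r$ and $\bar R=\rho\underline r$. A body is *admissible* if it lies in $\bar R\mathbb B_2$ and contains some Euclidean ball of radius $\underline r$.

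A *separation oracle* either *accepts* a point $z$, which means that $z\in K$, or *rejects* it and returns $a$ with $a^Tx<a^Tz$ for all $x\in K$. An *optimization oracle* returns a maximizer of a given linear functional. Arithmetic is exact.

An algorithm approximates $\varphi$ with *accuracy* $s$ if its output lies in $[s\varphi(K),\varphi(K)]$ for every admissible $K$ and every oracle for $K$. A randomized algorithm must achieve this with probability at least $3/4$. Calls are counted in the worst case.

**Standing assumptions.** The dimension $n$ is sufficiently large, $\rho\ge n^3$, and $1/n\le s<1$. In statements about $l_p$, the constants and the threshold for $n$ may depend on $p$.

### §1.C. Three known facts

**PROPOSITION 1.1** [Grü60]. *A half-space whose boundary passes through the centroid of a body contains at most the fraction $1-1/e$ of its volume.*

**PROPOSITION 1.2.** *If $m<\exp(\nu\delta^2/4)$, there are $m$ Euclidean unit vectors in $\mathbb R^\nu$ whose mutual inner products have absolute value at most $\delta$.*

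This follows from Hoeffding's inequality, applied to random sign vectors.

**PROPOSITION 1.3** (see [CCKS97]). *If $\nu\ge4$ is a power of 4, there are $\nu/2$ orthonormal bases of $\mathbb R^\nu$ such that any two vectors from different bases have inner product $\pm\nu^{-1/2}$.*

## §2. A direct sum theorem

### §2.A. Locks

All our lower bounds come from one lemma. A *lock system* consists of the following data.

* There are $mk$ independent random variables, called *pins*, each uniform on a set of $q$ elements. They are divided into $m$ *locks* of $k$ pins, and $\sigma$ denotes the family of their values.
* For each $\sigma$ there is a polytope $P_\sigma$, given by a finite list of inequalities.
* There are *gates* $G_1,\dots,G_m$. These are half-spaces or slabs that do not depend on $\sigma$.
* There is a deterministic *inspection* which, given $z$, either correctly asserts that $z\in P_\sigma$ or returns an inequality of $P_\sigma$ violated by $z$. It learns about $\sigma$ only by asking whether a pin has its value in a set $V$. At the first answer "yes", it reads that pin and returns a violated inequality.

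We require the following condition.

**(L)** *If $z\in P_\sigma\setminus G_i$, then the inspection of $z$ asks, about each pin of the $i$th lock, a question with $|V|\ge q/2$.*

Define
$$K_{\sigma,0}=P_\sigma\cap\bigcap_{j}G_j,\qquad K_{\sigma,i}=P_\sigma\cap\bigcap_{j\ne i}G_j\quad(1\le i\le m).$$
The *standard oracle* for one of these bodies first runs the inspection. If $z\in P_\sigma$, it returns the first violated gate inequality of that body, and accepts if there is none.

**LEMMA 2.1.** *Suppose that all these bodies are admissible and that, for each $i\ge1$,*
$$\operatorname{prob}\big(\varphi(K_{\sigma,0})<s\,\varphi(K_{\sigma,i})\big)\ge3/4.$$
*If a randomized algorithm approximates $\varphi$ with accuracy $s$ on these bodies with their standard oracles, then in the worst case at least $mk/12$ of its calls are rejected.*

*Proof.* Suppose that at most $Q$ calls are ever rejected. Fix the coins of the algorithm and run it on $K_{\sigma,0}$, with $\sigma$ random. The run depends on $\sigma$ only through the questions and readings of the inspections. Hence, conditionally on the past, the pins are independent, and each is uniform on the set of its values that are still possible.

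Give a question the *weight* $|A\cap V|/q$, where $A$ is the current set of possible values of the pin concerned. The conditional probability of "yes" is $|A\cap V|/|A|$, which is at least the weight. Each "yes" causes a rejection. Thus the expected total weight is at most $Q$.

Call a pin *exposed* if some question about it with $|V|\ge q/2$ is answered "no". At most $Q$ pins ever receive a "yes". Any other exposed pin has lost at least half of its values through answers "no", so the questions about it have total weight at least $1/2$. The expected number of exposed pins is therefore at most $3Q$.

By (L), a query in $P_\sigma\setminus G_i$ exposes all $k$ pins of the $i$th lock. If there is no such query, the runs on $K_{\sigma,0}$ and $K_{\sigma,i}$ coincide. For a uniformly random $i\ge1$, the two runs thus differ with probability at most $3Q/(mk)$.

Now let the coins be random as well. With probability at least $1/4$, both outputs are correct and $\varphi(K_{\sigma,0})<s\varphi(K_{\sigma,i})$. In that event the runs differ. Hence $3Q/(mk)\ge1/4$. ∎

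The coupling of two runs follows [BGK+01, Theorem 2.4]. Stopping at the first wrong guess is also the principle of the string-guessing oracle in [BGP17].

### §2.B. An algorithm for many directions

We use the method of centroids [Lev65, New65], keeping one outer approximation for all the directions.

**LEMMA 2.2.** *Given nonzero $c_1,\dots,c_m$ and any $0<s<1$, a deterministic algorithm with at most $7m+6mn\lambda(s)+6n\ln\rho$ separation calls finds points of $K$ whose convex hull $I$ satisfies $b_I(c_i)\ge s\,b_K(c_i)$ for every $i$.*

*Proof.* Start with $P=\bar R\mathbb B_2$. Whenever a point $z$ is rejected with answer $a$, intersect $P$ with $\{x:a^Tx\le a^Tz\}$. Then $P\supset K$ at all times.

Treat the directions in turn. For the current direction $c$, let $t^+$ and $t^-$ be the largest and smallest values of $c^Tz$ at the points accepted during its treatment. Initially $t^+=-\infty$ and $t^-=+\infty$. Put
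$$P^+=P\cap\{c^Tx\ge t^+\},\qquad P^-=P\cap\{c^Tx\le t^-\}.$$
While $t^+-t^-<s\,b_P(c)$, perform a *round*: query the centroid of $P^+$ and then that of $P^-$, skipping a set of volume zero. Whichever answer is given, the set in question is cut through its centroid. By Proposition 1.1, a round multiplies both volumes by at most $1-1/e$.

Let $\theta=(1-s)/(1+s)$. We claim that before each round
$$\operatorname{vol}P^++\operatorname{vol}P^-\ge\theta^n\operatorname{vol}P.\tag{3}$$
This is clear if no point has been accepted. Otherwise, rescale the values of $c^Tx$ so that their range on $P$ is $[0,1]$. Since $0\le t^+-t^-<s$, we have $t^-\ge\theta t^+$ or $1-t^+\ge\theta(1-t^-)$; adding the two opposite inequalities gives a contradiction.

In the first case, take the homothety with ratio $\theta$ centred at a minimizer of $c^Tx$ on $P$. It maps $P\setminus P^+$ into $P^-$, which gives (3). The second case is symmetric.

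Suppose that the direction takes $T$ rounds, during which $\ln\operatorname{vol}P$ decreases by $\Delta$. Applying (3) before the last round gives
$$2(1-1/e)^{T-1}\ge\theta^ne^{-\Delta}.$$
Hence $2T\le7+6n\lambda(s)+6\Delta$. The numbers $\Delta$ for all the directions add up to at most $n\ln\rho$. ∎

**COROLLARY 2.3.** *For the seminorm $\max_i|c_i^Tx|$, each outer radius can be approximated deterministically with accuracy $s$ by $O(m+mn\lambda(s)+n\log\rho)$ separation calls.*

*Proof.* Apply Lemma 2.2 with $s'=2s/(1+s)$, noting that $\lambda(s')\le3\lambda(s)$. Then $d(I)\ge s\,d(K)$. Also, for every centre $a$,
$$\max_{x\in K}\|x-a\|\le\max_{x\in I}\|x-a\|+\Big(\frac1{s'}-1\Big)d(I)\le\frac1s\max_{x\in I}\|x-a\|.$$
Output the corresponding radius of $I$. ∎

### §2.C. Lower bounds

We give three lock systems. Constraints that do not involve $\sigma$ are called *fixed*, and the inspection checks them first. For Euclidean unit vectors $u_1,\dots,u_m\in\mathbb R^\nu$, write
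$$X=\operatorname{conv}\{\pm e_1,\dots,\pm e_\nu,\pm u_1,\dots,\pm u_m\}.$$

**Construction I (low accuracy).** Let $2\le q\le n/2$, $k=\lfloor n/(2q)\rfloor$ and $\nu=n-kq\ge n/2$. Assume that $|u_i^Tu_{i'}|\le1/q$ for $i\ne i'$. Points are pairs $(x,y)$ with $x\in\mathbb R^\nu$ and $y\in\mathbb R^{k\times q}$. The pins are $\sigma_{ij}\in\{1,\dots,q\}$, for $i\le m$ and $j\le k$.

The fixed constraints are
$$x\in X,\qquad u_i^Tx\ge-1/q,\qquad y\ge0,\qquad\sum_{v}y_{jv}\le1.$$
The other constraints of $P_\sigma$, and the gates, are
$$u_i^Tx\le y_{j,\sigma_{ij}}+1/q,\qquad G_i=\{u_i^Tx\le3/q\}.$$

For each pin in turn, the inspection takes $V$ to be the set of values for which the pin's inequality would be violated. If $u_i^Tx>3/q$, then every value $v\notin V$ has $y_{jv}>2/q$. There are fewer than $q/2$ such values, so (L) holds.

For $i\ge1$, define $y^i$ by $y^i_{jv}=1$ if $v=\sigma_{ij}$, and $y^i_{jv}=0$ otherwise. The point $(u_i,y^i)$ satisfies the constraints of the $i$th lock. It satisfies those of every other lock, and the other gates, because $u_{i'}^Tu_i\le1/q$ and $y^i\ge0$. Thus
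$$\max_i|u_i^Tx|\le3/q\ \text{ on }K_{\sigma,0},\qquad (0,0),\ (u_i,y^i)\in K_{\sigma,i}.\tag{4}$$

All the bodies lie in $\sqrt n\,\mathbb B_2$. They contain $\frac1n\mathbb B_2^\nu\times[0,1/q]^{kq}$, and hence a ball of radius $1/n$.

The next two constructions use a variant of the recursive one-dimensional functions of [NY83]. For $\omega\in\{-1,1\}^L$ and $1\le l\le L$, put $\mu_0=0$ and
$$\mu_l=2\sum_{h\le l}\omega_h3^{-h},\qquad f_l^\omega(y,t)=3^{-l}\big(3^{-l}t-\omega_l(y-\mu_{l-1}t)\big).$$
The larger of the two values of $f_l^\omega$ obtained from $\omega_l=\pm1$ is
$$F_l^\omega(y,t)=3^{-l}\big(3^{-l}t+|y-\mu_{l-1}t|\big).$$

**LEMMA 2.4.** *Let $t\ge0$.*

(a) *$F_{l+1}^\omega\le F_l^\omega$, and $F_l^\omega\ge9^{-l}t$.*

(b) *If $|y-\mu_Lt|\le3^{-L}t$, then $|y|\le t$ and $f_l^\omega(y,t)\le0$ for all $l$.*

(c) *If $|y|\le1$ and $t\le1$, then $|f_l^\omega(y,t)|\le1$.*

*Proof.* Since $|\mu_l-\mu_{l-1}|=2\cdot3^{-l}$, we have
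$$F_{l+1}^\omega\le3^{-l}\big(\tfrac79\,3^{-l}t+\tfrac13|y-\mu_{l-1}t|\big),$$
which gives (a). The intervals $[\mu_l-3^{-l},\mu_l+3^{-l}]$ are nested, starting from $[-1,1]$. Each point $\xi$ of the $l$th interval has $\omega_l(\xi-\mu_{l-1})\ge3^{-l}$, and this gives (b). For (c), note that $|f_l^\omega|\le\frac13(\frac13+2)$. ∎

A *chain* is a family of inequalities $f_l^\omega(y,t)\le\xi$, $1\le l\le L$. Here the signs $\omega_l$ are pins, and $\xi$ is a known affine function of the query. When $t\ge0$, a chain is inspected in the order $l=1,2,\dots$. With $\omega_1,\dots,\omega_{l-1}$ known, let $V$ be the set of signs $\omega_l$ for which the $l$th inequality fails.

* If $V=\varnothing$, then $F_l^\omega\le\xi$. By Lemma 2.4(a) the rest of the chain is satisfied, and it is skipped.
* Otherwise, ask whether $\omega_l\in V$. An answer "no" determines $\omega_l$, and the inspection moves on to $l+1$.

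In particular, if the chain is satisfied and $\xi<9^{-L}t$, then each of its pins is asked a question with $V\ne\varnothing$.

**Construction II (high accuracy).** Let $\nu=\lceil n/2\rceil$, and assume that $|u_i^Tu_{i'}|\le1/2$ for $i\ne i'$. Points are triples $z=(x,y,t)\in\mathbb R^\nu\times\mathbb R^{n-\nu-1}\times\mathbb R$. Put $c_i^Tz=3t+u_i^Tx$ and $\gamma=9^{-L}/4$.

The $i$th lock has a string $\sigma_{ij}\in\{-1,1\}^L$ for each coordinate $y_j$, so that $k=(n-\nu-1)L$. The fixed constraints are $x\in X$, $\|y\|_\infty\le1$ and $|t|\le1$. The other constraints and the gates are
$$\big|c_i^Tz+\tfrac12f_l^{\sigma_{ij}}(y_j,t)\big|\le4,\qquad G_i=\{|c_i^Tz|\le4-\gamma\}.$$

Everything is $0$-symmetric, so the inspection may assume that $t\ge0$. The fixed constraints then give $c_i^Tz\ge-1$. Hence only the upper inequalities can fail, and they form chains with $\xi=2(4-c_i^Tz)$. If $z\notin G_i$, then $t>1/2$ and $\xi<2\gamma<9^{-L}t$. Thus (L) holds.

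Consider the point with $t=1$, $x=u_i$, and $y_j$ equal to the number $\mu_L$ of the string $\sigma_{ij}$. It satisfies the $i$th lock by Lemma 2.4(b). It satisfies the other locks and gates by Lemma 2.4(c), because $c_{i'}^Tz\le7/2$. Therefore
$$\max_i|c_i^Tz|\le4-\gamma\ \text{ on }K_{\sigma,0},\qquad c_i^Tz=4\ \text{ for some }z\in K_{\sigma,i}.\tag{5}$$

The bodies contain every point that satisfies the fixed constraints and has $|t|\le1/2$. So they lie between $n^{-1/2}\mathbb B_2$ and $n^{1/2}\mathbb B_2$.

**Construction III** gives the familiar term $n\log\rho$ in the form needed here.

**LEMMA 2.5.** *For any nonzero seminorm, randomized approximation of an outer radius with accuracy $s$ needs $\Omega(n\log\rho)$ separation calls.*

*Proof.* Use points $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ and the fixed constraints $|y_j|\le t\le1$. There is one lock, consisting of the $n-1$ chains $f_l^{\sigma_j}(y_j,t)\le0$, and one gate $\{t\le s/2\}$. Condition (L) holds because $t>0$ outside the gate. Moreover $K_{\sigma,0}=(s/2)K_{\sigma,1}$.

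By Lemma 2.4(b), $K_{\sigma,1}$ contains a ball of radius $3^{-L}/4$ centred at height $t=1/2$. It lies in $\sqrt n\,\mathbb B_2$. So the bodies are admissible if $8n^{3/2}3^L\le\rho$. This holds for $L=\lfloor\log_3(\sqrt\rho/8)\rfloor$, and Lemma 2.1 gives $(n-1)L/12$ calls. ∎

**THEOREM 2.6.** *Let $1\le m\le\max\{n,e^{ns^2/400}\}$. There are $c_1,\dots,c_m\in\mathbb R^n$ such that, for the seminorm $\max_i|c_i^Tx|$, approximating any one of the outer radii with accuracy $s$ takes*
$$\Theta\big(mn\lambda(s)+n\log\rho\big)$$
*separation calls, with or without randomization. The upper bound holds for every choice of $c_1,\dots,c_m$.*

*Proof.* The upper bound is Corollary 2.3. Its term $m$ is absorbed, because $m>n$ forces $ns\ge1$.

For the lower bound, choose the vectors $u_i$ as follows. If $m\le n$, use $\min\{m,\lceil n/2\rceil\}$ coordinate vectors, and repeat one of the resulting functionals to make up the number $m$. If $m>n$, apply Proposition 1.2 with $\delta=s/7$. In both cases there are at least $m/2$ locks.

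Suppose first that $s\le143/144$, so that $\lambda(s)=O(s)$. Put $q=\lfloor6/s\rfloor+1\le7/s$. If $q>n/2$, then $m\le n$ and $mn\lambda(s)=O(n)$, so Lemma 2.5 suffices. Otherwise use Construction I with the functionals $u_i^Tx$. By (1) and (4), each of $d/2$, $R$ and $N$ is at most $3/q<s/2$ on $K_{\sigma,0}$ and at least $1/2$ on $K_{\sigma,i}$. Lemma 2.1 gives $\Omega(mk)=\Omega(mns)$ calls.

If $s>143/144$, let $L\ge1$ be the largest integer with $1-s<9^{-L}/16$. Then $L=\Omega(\lambda(s))$ and $4-\gamma<4s$. Construction II, (5) and Lemma 2.1 give $\Omega(mnL)$ calls.

In both cases Lemma 2.5 supplies the second term. ∎

The same proof works after the $n$ functionals $e_j/n^2$ have been appended. Hence the lower bound also holds for a polytopal norm with at most $2(m+n)$ facets, which is the setting of [BGK+01, §3.A].

## §3. Outer radii in $l_p$ spaces

### §3.A. A randomized algorithm

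We combine the small blocks of [BGK+01, §3.B] with the exponential scaling used by Andoni [And17] to estimate frequency moments.

**LEMMA 3.1.** *Let $2<p<\infty$ and $200(33s)^p\le1$, and put $g=\lceil200(33s)^pn\rceil$. A randomized algorithm approximates each outer radius in $l_p^n$ with accuracy $s$ by*
$$O\big(5^g(n+n^2s^{p'})+n\log\rho\big)$$
*separation calls.*

*Proof.* Put $\beta=1/(33s)\ge1$. Split the coordinates into $\nu=\lceil n/g\rceil\le\beta^p/100$ blocks of size $g$, padding the last block with zeros. Let $\mathcal N$ be a $\frac12$-net of the unit ball of $l_{p'}^g$ with at most $5^g$ points.

Let $E_1,\dots,E_\nu$ be independent standard exponential variables, and put $\alpha_j=E_j^{-1/p}$. The mean of $\alpha_j^{p'}$ is $\Gamma_p=\Gamma(1-1/(p-1))$, which is finite because $p>2$. With probability at least $0.98$,
$$\max_j\alpha_j\le\beta\qquad\text{and}\qquad\sum_j\alpha_j^{p'}\le100\,\Gamma_p\,\nu.$$
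If this fails, stop.

Otherwise collect the blocks greedily into bins, closing a bin when its sum of the numbers $\alpha_j^{p'}$ reaches $\beta^{p'}$. There are $O(1+ns^{p'})$ bins, and each has sum at most $2\beta^{p'}$.

Choose four independent random sign vectors $\varepsilon\in\{-1,1\}^\nu$. For each of them, each bin and each $u\in\mathcal N$, form a vector $c$. Its $j$th block is $\varepsilon_j\alpha_ju/(2\beta)$ if $j$ lies in the bin, and is zero otherwise. Then $\|c\|_{p'}\le1$. Apply Lemma 2.2, with accuracy $1/2$, to those of these vectors that are nonzero. This takes the stated number of calls and yields a set $I\subset K$.

Fix $v\in K-K$ with $\|v\|_p=d_p(K)$, and let $v_j$ be its blocks. The variable $\min_jE_j/\|v_j\|_p^p$ is exponential with rate $\|v\|_p^p$. So, with probability at least $1-e^{-4}$, some $j$ has $\alpha_j\|v_j\|_p\ge\|v\|_p/2$.

Take the bin of this $j$, and take $u\in\mathcal N$ with $u^Tv_j\ge\|v_j\|_p/2$. Whatever the other signs are, one of the two values of $\varepsilon_j$ gives $|c^Tv|\ge\|v\|_p/(8\beta)$. Hence, except with probability at most $0.02+e^{-4}+1/16<1/4$,
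$$d_p(I)\ge d_p(K)/(16\beta).$$
In that event, for every centre $a$,
$$\max_{x\in K}\|x-a\|_p\le\max_{x\in I}\|x-a\|_p+d_p(K)\le33\beta\max_{x\in I}\|x-a\|_p.$$
Output the corresponding radius of $I$. ∎

### §3.B. Lower bounds

**LEMMA 3.2.** *For $2\le p\le\infty$, randomized approximation of an outer radius in $l_p^n$ with accuracy $s$ needs $\Omega(n^2s^{p'})$ separation calls.*

*Proof.* Put $q=\lfloor(8/s)^{p'}\rfloor+1\le65s^{-p'}$. If $q>n/2$, then $n^2s^{p'}=O(n)$ and Lemma 2.5 applies.

Otherwise use Construction I with $m=\nu$ and $u_i=e_i$, and apply the map $(x,y)\mapsto(x,y/n)$. The bodies remain admissible. On the image of $K_{\sigma,0}$ we have $\|x\|_1\le1$, $\|x\|_\infty\le3/q$ and $\|y/n\|_1\le k/n\le1/q$. Its norm-maximum is therefore at most
$$(3/q)^{1/p'}+1/q\le4q^{-1/p'}<s/2.$$
By (4), the image of $K_{\sigma,i}$ has diameter at least 1. Now (1) and Lemma 2.1 give $mk/12\ge n^2/(96q)$ calls. ∎

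**THEOREM 3.3.** *Consider the number of separation calls needed to approximate an outer radius in $l_p^n$ with accuracy $s$.*

(a) *For $p=\infty$ it is $\Theta(n^2\lambda(s)+n\log\rho)$, with or without randomization.*

(b) *For $2<p<\infty$ and $s\le n^{-1/p}$, it is $\Theta(n^2s^{p'}+n\log\rho)$ for randomized algorithms.*

*Proof.* Part (b) follows from Lemmas 2.5, 3.1 and 3.2, since $g$ is bounded in terms of $p$.

In (a), the upper bound is Corollary 2.3. For $s\le143/144$ the lower bound follows from Lemmas 2.5 and 3.2.

For larger $s$, take Construction II with $m=\nu$, $u_i=e_i$, and $L$ as in Theorem 2.6. Pass to the coordinates $(c_1^Tz,\dots,c_\nu^Tz,y,t)$. This map and its inverse have operator norm at most $4\sqrt n$, so the bodies remain admissible. By (5), the images of $K_{\sigma,0}$ and $K_{\sigma,i}$ have $l_\infty$ norm-maximum at most $4-\gamma$ and at least $4$, respectively. Apply Lemmas 2.1 and 2.5. ∎

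**COROLLARY 3.4.** *Fix $2<p<\infty$ and $C\ge3$, and let $\rho=n^C$. Every randomized algorithm that approximates an outer radius in $l_p^n$ with accuracy $\Omega(((\log n)/n)^{1/p})$ makes $\Omega(n^{2-1/(p-1)})$ separation calls. For every $\delta>0$, some randomized algorithm reaches this order of accuracy, with a constant depending on $\delta$, by $O(n^{2-1/(p-1)+\delta})$ calls.*

*Proof.* Since $p'/p=1/(p-1)$, the first claim follows from Lemma 3.2. For the second, use Lemma 3.1 with $s=\kappa((\log n)/n)^{1/p}$, where $\kappa>0$ is so small that $5^g\le5n^{\delta/2}$. ∎

## §4. Symmetric bodies and the width

### §4.A. An algorithm

For $0$-symmetric bodies the cost of one direction falls from $ns$ to $ns^2$. The algorithm uses rank-one updates of the kind found in Khachiyan's rounding method [Kha96].

**LEMMA 4.1.** *If $K=-K$ and $s\le1/6$, the conclusion of Lemma 2.2 can be reached deterministically with $O(m+mns^2+n\log\rho)$ separation calls.*

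*Proof.* Maintain a positive definite matrix $M$ with $x^TMx\le1$ on $K$, starting from $\bar R^{-2}$ times the identity. Put $s_j=2^{-j}s$, and let $J\ge0$ be the least integer with $s_J^{-2}\ge8n$.

For the current direction $c$, write $h=(c^TM^{-1}c)^{1/2}$, so that $h\ge\max_{x\in K}c^Tx$. Set $D=0$ and run the stages $j=J,J-1,\dots,0$. In stage $j$, while $D<s_jh$, query the point $z=s_jM^{-1}c/h$.

* If $z$ is accepted, set $D=c^Tz=s_jh$. This ends the stage.
* If $z$ is rejected, scale the answer $a$ so that $a^Tz=1$. Then $|a^Tx|\le1$ on $K$. Replace $M$ by $(nM+aa^T)/(n+1)$.

At the end $D\ge sh$, so the accepted points and their negatives have the required breadth.

It remains to count the calls. The estimates below hold for every initial part of the run, so they also prove termination. At a rejection, put $\tau=a^TM^{-1}a$. The Cauchy–Schwarz inequality gives $\tau\ge s_j^{-2}$. The update multiplies $\det M$ and $h^2$, respectively, by
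$$\Big(1+\frac1n\Big)^{-n}\Big(1+\frac\tau n\Big)\qquad\text{and}\qquad\Big(1+\frac1n\Big)\Big(1-\frac{s_j^{-2}}{n+\tau}\Big).$$

Call the rejection *long* if $\tau\ge8n$, and *short* otherwise. Let $A$ and $B$ be the total numbers of long and short rejections. A long rejection raises $\ln\det M$ by at least 1, and a short one lowers it by at most 1. Since $\det M\le\underline r^{-2n}$,
$$A\le B+2n\ln\rho.\tag{6}$$

Stage $J$ has only long rejections. A stage $j<J$ begins with $h\le2D/s_j$, and each of its calls is made with $h>D/s_j$. Suppose that it has $A'$ long and $B'$ short rejections. Comparing $h^2$ before its first and last calls gives
$$\frac{B'-1}{9ns_j^2}\le\ln4+\frac{A'+B'}n.$$
Since $1<8ns_j^2$ and $9s_j^2\le1/4$, it follows that $B'\le21ns_j^2+(A'+B')/4$.

Summing over stages and directions yields $B\le28mns^2+(A+B)/4$. With (6), this gives
$$A+B\le112mns^2+4n\ln\rho.$$
Finally, at most $m(J+1)=O(m+mns^2)$ calls are accepted. ∎

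### §4.B. Lower bounds

In Construction I the locks did not interfere because $y\ge0$. In a symmetric body we use near-orthogonality instead.

**LEMMA 4.2.** *Let $2\le p\le\infty$ and $s^{p'}\ge54\sqrt{(\ln n)/n}$. There is a lock system of admissible $0$-symmetric bodies that satisfies the hypothesis of Lemma 2.1 for $\varphi=N_p$ and has $mk=\Omega(n^2s^{2p'}/\log n)$.*

*Proof.* Let $\nu$ be the largest power of 4 not exceeding $2n/3$, so that $\nu>n/6$. Put
$$m=\nu/2,\qquad\eta=(s/3)^{p'},\qquad k=\Big\lfloor\frac{\eta^2\nu}{6\ln n}\Big\rfloor.$$
The hypothesis gives $\eta\ge6\sqrt{(\ln n)/n}$, and hence $k\ge1$. Let $u_{i1},\dots,u_{ik}$ be distinct vectors of the $i$th basis in Proposition 1.3, regarded as vectors of $\mathbb R^{n-m}$.

Points are pairs $(x,y)\in\mathbb R^m\times\mathbb R^{n-m}$, and the pins are signs $\sigma_{ij}$. The fixed constraints are $\|x\|_1\le1$ and $\|y\|_\infty\le\sqrt n$. The other constraints and the gates are
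$$|x_i-\sigma_{ij}u_{ij}^Ty|\le\eta,\qquad G_i=\{|x_i|\le\eta\}.$$
Inspect the pins as in Construction I. If $|x_i|>\eta$, then for each $j$ at least one sign violates the constraint. So (L) holds.

The point $x=e_i$, $y=\sum_j\sigma_{ij}u_{ij}$ satisfies the fixed constraints and those of the $i$th lock. For $i'\ne i$, Hoeffding's inequality gives
$$\operatorname{prob}\big(|u_{i'j'}^Ty|>\eta\big)\le2e^{-\eta^2\nu/(2k)}\le2n^{-3}.$$
Thus the point lies in $K_{\sigma,i}$ with probability at least $1-2/n$.

Now apply the map $(x,y)\mapsto(x,y/n^2)$. The images lie between $\frac12n^{-5/2}\mathbb B_2$ and $2\mathbb B_2$, so they are admissible. The image of $K_{\sigma,0}$ has norm-maximum at most $\eta^{1/p'}+1/n<s$. That of $K_{\sigma,i}$ has norm-maximum at least 1 with probability at least $3/4$. ∎

An optimization oracle for $K^\circ$ must name a most violated inequality of $K$, so it is stronger than a separation oracle for $K$. Our bounds still transfer, because Lemma 2.1 counts only rejections.

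**LEMMA 4.3.** *Let $K$ be one of the bodies of a $0$-symmetric lock system. An optimization call for $K^\circ$ can be answered by finitely many calls to the standard oracle for $K$, of which only one is rejected.*

*Proof.* Only finitely many inequalities occur in the whole system, and they are known in advance. Write each of them as $a^Tx\le1$. Given $c\ne0$, let $t_1<t_2<\cdots$ be the positive numbers $t$ at which $tc$ makes one of them tight.

For $j=1,2,\dots$, query a point $tc$ with $t_j<t<t_{j+1}$, omitting the upper restriction for the last $j$. Stop at the first rejection, which occurs because $K$ is bounded. At that moment $t_jc\in K$, and the returned inequality is tight at $t_jc$. Hence its normal $a\in K^\circ$ maximizes $c^Tx$ over $K^\circ$. ∎

**THEOREM 4.4.** *Let $\rho=n^C$, with $C\ge3$ fixed. Consider either an outer radius in $l_\infty^n$ of a $0$-symmetric body given by a separation oracle, or the width in $l_1^n$ of an arbitrary body given by an optimization oracle. With or without randomization, the number of calls needed for accuracy $s$ is*

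(a) *$\Omega(n^2s^2/\log n)$ and $O(n^2s^2)$, if $54\sqrt{(\ln n)/n}\le s\le143/144$;*

(b) *$\Theta(n^2\lambda(s))$, if $143/144<s<1$.*

*The lower bounds also hold for the inradius in $l_1^n$ with an optimization oracle.*

*Proof.* For the outer radii, the upper bounds follow from Lemma 4.1 when $s\le1/6$, and from Corollary 2.3 otherwise. The lower bound in (a) follows from Lemmas 4.2 and 2.1. The lower bound in (b) was obtained with $0$-symmetric bodies in the proof of Theorem 3.3.

Two optimization calls for $K$ answer one separation call for $(K-K)^\circ$, and the bounds for this body have the same ratio $\rho$. By (2), the upper bounds therefore pass to the width.

Conversely, suppose that an algorithm approximates the width or the inradius with $Q$ optimization calls. Run it on the polars of our symmetric bodies, using Lemma 4.3. By (2), this approximates their norm-maxima with the same accuracy and with at most $Q$ rejections. Lemma 2.1 now applies. ∎

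## §5. Separation versus optimization

With an optimization oracle, $2n$ calls give the outer radii in $l_\infty$ exactly. For $2<p<\infty$ and $s\le n^{-1/p}$, the directions of Lemma 3.1 need only $O(1+ns^{p'})$ optimization calls. By Theorem 3.3, a separation oracle needs a further factor of order at least $n$, both in the latter case and at constant accuracy in $l_\infty$. In these cases, reusing cuts cannot remove the factor $n$ lost in passing from optimization to separation.

The exponent of Corollary 3.4 tends to 2 as $p\to\infty$, and to 1 as $p\to2$. The second limit agrees with the Euclidean case. There, Lemma 2.2 applied to $n^\delta$ of the random directions of [BGK+01, Theorem 2.3] gives accuracy of order $\sqrt{(\log n)/n}$ with $O(n^{1+\delta}+n\log\rho)$ separation calls.

Lemma 2.2 computes exact centroids, and we do not claim that it runs in polynomial time. Vaidya's polynomial-time method [Vai96] treats one direction with $O(n\log(n\rho/(1-s)))$ calls. For polynomial $\rho$ and $1-s\le1/n$, Theorem 3.3(a) shows that running it separately for each coordinate is optimal up to a constant factor.

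Three questions are left open.

* For $2<p<\infty$, we do not know whether deterministic algorithms attain the bound of Theorem 3.3(b).
* The bounds in Theorem 4.4(a) differ by a factor $\log n$.
* Lemmas 4.2 and 4.3 give lower bounds for symmetric bodies in $l_p$, and for the width in $l_{p'}$, when $p$ is finite. We have not shown that these are sharp.
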